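# Pareto and Proper Pareto Locations for Squared Euclidean Distance: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $Q$ planar median objectives with squared Euclidean distance, each with nonnegative weights of positive sum. Hamacher and Nickel showed that the pareto locations form the convex hull of the $Q$ single-criterion optima, and that the proper pareto locations (in Geoffrion's sense) form its relative interior. We obtain both statements from one classical fact about distances to finitely many points, applied twice. No weighted-sum theorem, theorem of the alternative or optimality condition is used. The argument also gives the exact set of locations whose trade-offs obey a prescribed bound.

**Keywords:** Location Theory, Multi Criteria Problems, Proper Efficiency, Convex Hull

## 1 Introduction

A point of the plane can be moved closer to each of finitely many given points exactly if it lies outside their convex hull. This observation goes back to [Fejér, 1922] and entered location theory through [Kuhn, 1967]; see also [Wendell and Hurter, 1973].

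We apply it to the problem $1/P/\bullet/l_2^2/Q\text{-}\sum_{par}$ of [Hamacher and Nickel, 1993]. Existing facilities $Ex_m\in\mathbb R^2$, $m\in\mathcal M=\{1,\dots,M\}$, carry weights $w^q_m\ge 0$, $q\in\mathcal Q=\{1,\dots,Q\}$. A new facility $X\in\mathbb R^2$ is judged by the objectives

$$f^q(X):=\sum_{m\in\mathcal M}w^q_m\,|X-Ex_m|^2, \tag{1.1}$$

where $|\cdot|$ is the Euclidean norm. We assume $W_q:=\sum_m w_m^q>0$ for all $q$, which is needed for $f^q$ to have a unique minimizer $X_q^*$. The theorem which Hamacher and Nickel single out as a main result, their Theorem 4.5, identifies the pareto locations with $Conv\{X_1^*,\dots,X_Q^*\}$ and the proper pareto locations with its interior. Here "interior" has to be read as relative interior, and "proper" as in [Geoffrion, 1968]; Section 3.3 shows why.

Their proof has three steps. Geoffrion's scalarization theorem, which rests on a theorem of the alternative for convex inequalities, turns the problem into a family of weighted sums. These are reduced to single-criterion median problems. The boundary of the hull is then handled by a criterion on level curves. Recent derivations of the pareto set also pass through weighted sums, see [Hamada et al., 2019] and [Auger et al., 2026, Proposition 3.4 and (4)]. For the pareto set alone the argument of Fejér and Kuhn is shorter, and we claim no novelty for that part.

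The point of this paper is that the same argument also settles the proper pareto locations. A location violates the trade-off bound $k$ exactly if, for some $i$, all the functions $f^i+kf^1,\dots,f^i+kf^Q$ can be decreased simultaneously. These functions are again squared distances to single points, up to positive factors and additive constants, so the observation above applies to them. Writing proper efficiency as the inconsistency of such a system is an idea from [Geoffrion, 1968], developed for fixed bounds in [Shukla et al., 2016] and [Kesarwani et al., 2019]. We have not found its combination with the Fejér–Kuhn argument in the literature.

Section 2 contains the definitions and proves the two classical facts we need. Section 3 gives the proof of the theorem and a by-product, and Section 4 concludes.

## 2 Definitions and Basic Results

- **Pareto locations.** $X$ is a pareto location if no $Y\in\mathbb R^2$ satisfies $f^q(Y)\le f^q(X)$ for all $q$ with at least one strict inequality. The set of these locations is $\mathcal X_{par}$.

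- **Proper pareto locations.** Let $k>0$. We call $X$ **$k$-proper** if for all $Y\in\mathbb R^2$ and $i\in\mathcal Q$ with $f^i(Y)<f^i(X)$ there is some $j\in\mathcal Q$ with
$$f^i(X)-f^i(Y)\le k\,\bigl(f^j(Y)-f^j(X)\bigr). \tag{2.1}$$
This forces $f^j(Y)>f^j(X)$, so $X$ is a pareto location. The set $\mathcal X_{pro}$ of proper pareto locations consists of all $X$ which are $k$-proper for some $k$. This is the definition of [Geoffrion, 1968].

We write $ri(C)$ for the interior of a convex set $C$ relative to its affine hull. It is the ordinary interior unless $C$ lies on a line.

The first lemma is the familiar center of gravity formula.

**Lemma 2.1.** *Let $P_1,\dots,P_n\in\mathbb R^2$ have weights $v_r\ge0$ with sum $V>0$, and let $\bar P:=\frac1V\sum_r v_rP_r$. Then for all $X$*
$$\sum_r v_r|X-P_r|^2=V\,|X-\bar P|^2+\sum_r v_r|\bar P-P_r|^2 .$$

**Proof.** Expand $|(X-\bar P)+(\bar P-P_r)|^2$. The mixed terms cancel because $\sum_r v_r(\bar P-P_r)=0$. □

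In particular, $X_q^*=\frac1{W_q}\sum_m w^q_m Ex_m$ and
$$f^q(X)=W_q\,|X-X_q^*|^2+f^q(X_q^*). \tag{2.2}$$

**Lemma 2.2 (Fejér, Kuhn).** *Let $P_1,\dots,P_Q\in\mathbb R^2$ and $D:=Conv\{P_1,\dots,P_Q\}$.*

1. *If $X\in D$, then every $Y\neq X$ is strictly farther than $X$ from some $P_j$.*
2. *If $X\notin D$, then some $Y$ is strictly closer than $X$ to every $P_j$.*

**Proof.** 1. The half-plane $\{P:|Y-P|\le|X-P|\}$ does not contain $X$. Hence it does not contain $D$ and, being convex, it misses some $P_j$.

2. Let $Y$ be a point of the compact set $D$ nearest to $X$. Then $\langle X-Y,P_j-Y\rangle\le0$, since otherwise a small step from $Y$ towards $P_j$ would give a nearer point of $D$. Therefore
$$|X-P_j|^2\ge|X-Y|^2+|Y-P_j|^2>|Y-P_j|^2 .$$
□

## 3 Multicriteria Median Problems with $l_2^2$-Distance

### 3.1 Pareto and Proper Pareto Locations

**Theorem 3.1** ([Hamacher and Nickel, 1993], Theorem 4.5). *Let $W_q>0$ for all $q\in\mathcal Q$, and let $C:=Conv\{X_1^*,\dots,X_Q^*\}$. Then*

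*a) $\mathcal X_{pro}=ri(C)$,*

*b) $\mathcal X_{par}=C$.*

**Proof.** Adding constants to the objectives or multiplying them by positive numbers changes neither set; at most the value of $k$ in (2.1) is affected. By (2.2) we may therefore assume $f^q(X)=|X-X_q^*|^2$.

b) This is Lemma 2.2 with $P_j=X_j^*$.

a) By Lemma 2.1, $f^i+kf^j$ is, up to an additive constant, $1+k$ times the squared distance to the point
$$P_{ij}:=\frac{X_i^*+kX_j^*}{1+k}.$$
For fixed $i$ the convex hull of $P_{i1},\dots,P_{iQ}$ is
$$C_i(k):=\frac{X_i^*+kC}{1+k}\subseteq C,$$
that is, $C$ shrunk towards $X_i^*$ by the factor $k/(1+k)$. Now

$$\begin{aligned}
X\text{ is not }k\text{-proper}
&\iff \exists\, i,Y\ \ \forall j:\ \ (f^i+kf^j)(Y)<(f^i+kf^j)(X)\\
&\iff \exists\, i,Y\ \ \forall j:\ \ |Y-P_{ij}|<|X-P_{ij}|\\
&\iff \exists\, i:\ \ X\notin C_i(k).
\end{aligned} \tag{3.1}$$

The first line is the negation of (2.1), in which the requirement $f^i(Y)<f^i(X)$ appears as the case $j=i$. The last line is Lemma 2.2. So $X$ is proper exactly if, for some $k$, it lies in all the shrunken copies $C_i(k)$. In particular $\mathcal X_{pro}\subseteq C$.

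If $X\in ri(C)$, then $X+\frac1k(X-X_i^*)\in C$ for all $i$ once $k$ is large. This says $X\in C_i(k)$ for all $i$, so $X$ is proper.

If $X\in C\setminus ri(C)$, then $X$ lies on an edge of the polygon $C$ or is an endpoint of the segment $C$. The line of that edge, or the perpendicular at that endpoint, bounds a closed half-plane which contains $C$ and has some $X_i^*$ in its interior. Shrinking towards this $X_i^*$ moves all of $C$ off the line. Hence $X\notin C_i(k)$ for every $k$, and $X$ is not proper. □

### 3.2 Locations with a Prescribed Trade-off Bound

The proof shows more than the theorem states.

**Corollary 3.2.** *Let $W_q>0$ for all $q$, and let $k>0$. The set of $k$-proper locations for the objectives (1.1) is the (possibly degenerate or empty) convex polygon*
$$\bigcap_{i\in\mathcal Q}Conv\left\{\frac{W_iX_i^*+kW_jX_j^*}{W_i+kW_j}\ :\ j\in\mathcal Q\right\}.$$

**Proof.** Without rescaling, (2.2) and Lemma 2.1 show that $f^i+kf^j$ is a constant plus $W_i+kW_j$ times the squared distance to the displayed point. Use these points as $P_{ij}$ in (3.1), and their convex hull as $C_i(k)$. □

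For example, let $Q=3$ and $W_1=W_2=W_3$, and let $C$ be a nondegenerate triangle. An interior point with barycentric coordinates $\mu_1,\mu_2,\mu_3$ is $k$-proper exactly if $k\ge 1/\min_i\mu_i-1$.

### 3.3 Remarks on the Original Statement

Two details of the wording in the 1993 preprint have to be read as we did above, since the theorem is false otherwise. In both examples we take $M=Q$ and $f^q(X)=|X-Ex_q|^2$.

1. The preprint writes $int$ in place of $ri$. For $Q=2$ and $Ex_1\ne Ex_2$ the set $C$ is a segment and has no interior in $\mathbb R^2$. Its midpoint minimizes $f^1+f^2$ and is therefore $1$-proper.

2. The preprint adopts Geoffrion's notion and theorem, but its printed definition demands (2.1) for *every* $j$ with $f^j(Y)>f^j(X)$ instead of for *some* $j$. Let $Ex_1=(1,0)$, $Ex_2=(0,1)$ and $Ex_3=(-1,-1)$. The interior point $X=(0,0)$ minimizes $f^1+f^2+f^3$. For $Y=(t,0)$ with $0<t<2$, however,
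$$\frac{f^1(X)-f^1(Y)}{f^2(Y)-f^2(X)}=\frac{2t-t^2}{t^2},$$
which is unbounded as $t\to0$. The literal reading thus contradicts both their Theorem 4.5 and the theorem of Geoffrion quoted as their Theorem 4.3.

## 4 Conclusions

Both parts of the theorem of Hamacher and Nickel are instances of Lemma 2.2. Applied to the points $X_j^*$ it gives the pareto locations. Applied to the same points shrunk towards each $X_i^*$ in turn, it gives the proper ones. This removes the scalarization theorem, the level curve criterion and the description of $ri(C)$ by positive convex combinations from the proof. Since (3.1) is an equivalence for each fixed $k$, the $k$-proper locations are obtained at no extra cost.
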